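\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\par\medskip\noindent{\bf #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\E{\mathbf E}\def\P{\mathbf P}\def\F{\mathcal F}
\def\g{\gamma}\def\G{\Gamma}\def\d{\delta}\def\eps{\varepsilon}
\def\low{\underline}\def\up{\overline}

\begin{document}

\title{\bf General Discounting versus Realized Average Reward:\\
The \boldmath$k/\ln\ln k$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An agent can be judged by the average reward $U$ it has collected, or by the
discounted reward $V$ it expects from cycle $k$ on, given its history. For
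deterministic rewards, Hutter (2006) showed that convergence of $V$ forces
convergence of $U$ exactly when the horizon is $O(k)$, and that power discounts
make the two equivalent. We determine how far this extends to almost sure
convergence in probabilistic environments. A series test gives the answer for
every monotone discount. For regular horizons it says that the horizon must be
$O(k/\ln\ln k)$. Consequently no monotone discount makes $U$ and $V$ equivalent.
For every nondecreasing horizon we also find the exact average reward that a
given discounted value guarantees. At horizon $ck/\ln\ln k$, value $a$
guarantees $a\,e^{-c(1-a)/a}$ and no more. For quadratic discount, an error
$\eps_k$ in $V$ can become an error of order $\sqrt{\eps_k\ln\ln k}$ in $U$, and
we give the sharp constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{secInt}

An agent receives a reward $r_k\in[0,1]$ in each cycle $k$ of its interaction
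with an environment. After $m$ cycles it has earned the average reward
$U_m=\frac1m(r_1+\dots+r_m)$. When planning, it uses a summable discount
$\g_1\ge\g_2\ge\dots>0$ and the value
\[
 V_k=\frac1{\G_k}\,\E\Big[\sum_{i\ge k}\g_ir_i\,\Big|\,\text{history before cycle }k\Big],
 \qquad \G_k=\sum_{i\ge k}\g_i .
\]
The quasi-horizon $h_k=\G_k/\g_k$, here simply called the horizon, measures how
far ahead it looks. The standard guarantees of general reinforcement learning
concern $V_k$. A self-optimizing \cite{Hut02} or strongly asymptotically optimal
\cite{LH11,CCH19} agent is one whose value approaches the optimal value with
probability one. We ask what such a guarantee says about the rewards actually
received.

For deterministic rewards, Hutter \cite{Hut06} proved the following.
\begin{itemize}
\item[(H1)] Convergence of $U_m$ always implies convergence of $V_k$ iff
$\inf_k h_k/k>0$ (his Theorem 15 and Proposition 16).
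\item[(H2)] Convergence of $V_k$ always implies convergence of $U_m$ iff
$\sup_k h_k/k<\infty$ (his Theorem 17 and Proposition 18).
\item[(H3)] The two limits agree whenever both exist (his Theorem 19).
\end{itemize}
Power discounts meet both conditions, which is one of his reasons for
recommending quadratic discount. He remarks that the theorems generalize to
probabilistic environments. They certainly apply to the sequence of expected
rewards, and to the discounted sums along each realized reward sequence. But
neither of these gives the value $V_k$, which conditions on the past and
averages over the future.

The closest later result we know is by Leike, Lattimore, Orseau and Hutter
\cite[Thm.~11]{LLOH16}. Adapting the proof of (H2), they show that asymptotic
optimality in a recoverable environment gives sublinear {\em expected} regret if
the effective horizon is $o(k)$. The uniform Tauberian theorems for dynamic
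programming and games \cite{LS92,Zil16,Khl17}, which cover power discounts, also
compare expected payoffs. For realized rewards it turns out that a horizon of
$o(k)$ is not enough.

Several of our ideas have classical sources. The scale $k/\ln\ln k$ and the form
of our series are familiar from Prokhorov's strong law for independent variables
\cite{Pro59}. That bounds on conditional expectations of future sums give
exponential tails is the idea behind Khas'minskii's lemma \cite{Kha59} and Rio's
Hoeffding inequality \cite{Rio00}. Two-state chains are known to be extremal for
Hoeffding bounds on reversible Markov chains \cite{LP04}. Our main theorem has
to do without independence, without a rate for $V_k$, and without regularity of
$h_k$, so we prove the inequalities we need directly.

\paradot{Contents and main results}
Sections \ref{secEx} and \ref{secTools} contain examples and basic tools.
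Section \ref{secCarry} shows that (H1) and (H3) hold almost surely, and that
(H2) holds in probability. Our main result (Section \ref{secMain}, Theorem
\ref{thMain}) characterizes the monotone discounts for which the implication in
(H2) holds almost surely. For regular horizons the condition is
$h_k=O(k/\ln\ln k)$. It is incompatible with (H1), so no monotone discount gives
both implications (Corollary \ref{corNone}). The same condition decides whether
strong asymptotic optimality gives almost surely sublinear regret (Corollary
\ref{corRegret}). Section \ref{secGuar} computes the exact worst case of
$\liminf U_m$ given $\liminf V_k$ (Theorem \ref{thGuar}). Section \ref{secRate}
gives the sharp convergence rate for quadratic discount (Theorem \ref{thRate}).

\section{Example Discounts and Reward Processes}\label{secEx}

\paradot{Notation}
Except in Corollary \ref{corRegret}, the policy is fixed and regarded as part of
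the environment. An {\em environment} is then a probability space with a
filtration $(\F_k)_{k\ge0}$ and $\F_k$-measurable rewards $r_k\in[0,1]$. It is
{\em binary} if $r_k\in\{0,1\}$ and $\F_k=\sigma(r_1,\dots,r_k)$. We write
$\E_k=\E[\,\cdot\,|\F_{k-1}]$ and $\bar r_k=\E_kr_k$, so that
$V_k=\E_k[\sum_{i\ge k}\g_ir_i]/\G_k$. Lower and upper limits are denoted by
$\low U,\up U,\low V,\up V$, and limits by $U_\infty,V_\infty$. We abbreviate
``almost surely'' by a.s.

\paradot{Discounts and horizons}
All discounts are positive, summable and monotone (nonincreasing). Then
\begin{equation}\label{eqH}
 h_k>1,\qquad \G_{k+1}=(1-1/h_k)\G_k,\qquad h_{k+1}\ge h_k-1,
\end{equation}
and the last inequality is equivalent to $\g_{k+1}\le\g_k$. Conversely, every
sequence $h_k$ that satisfies both inequalities and $\sum_k1/h_k=\infty$ is the
horizon of a discount.

\begin{definition}[Horizon conditions]\label{defAB}
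For $0<\d<1$ let $H_n(\d)$ be the $\lceil\d2^n\rceil$-th largest of
$h_1,\dots,h_{2^n}$. For $C>0$ let
\[
 T(\d,C)=\sum_{n\ge1}\exp\big(-C\,2^n/H_n(\d)\big).
\]
\begin{itemize}
\item[\rm(A)] For every $\d$ there is a $C$ with $T(\d,C)<\infty$.
\item[\rm(B)] For every $\d$ and every $C$ we have $T(\d,C)<\infty$.
\end{itemize}
\end{definition}

The table previews the results. It specifies $\G_k$ for large $k$. The last
column is the best almost sure lower bound on $\low U$ that follows from
$\low V\ge a$.
\[
\begin{array}{l||c|c|c|c|c|c}
 & \G_k & h_k\sim & U\Rightarrow V & V\Rightarrow U & V\Rightarrow U & \text{guarantee}\\
 & & & \text{a.s.} & \text{determ.} & \text{a.s.} & \\ \hline\hline
\text{geometric} & \lambda^k & 1/(1-\lambda) & \text{no} & \text{yes} & \text{yes} & a\\
\text{subcritical} & e^{-\sqrt k} & 2\sqrt k & \text{no} & \text{yes} & \text{yes} & a\\
\text{critical} & k^{-(\ln\ln k)/c} & ck/\ln\ln k & \text{no} & \text{yes} & \text{yes} & ae^{-c(1-a)/a}\\
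\text{supercritical} & k^{-\sqrt{\ln\ln k}} & k/\sqrt{\ln\ln k} & \text{no} & \text{yes} & \text{no} & 0\\
\text{quadratic} & 1/k & k & \text{yes} & \text{yes} & \text{no} & 0\\
\text{harmonic} & 1/\ln k & k\ln k & \text{yes} & \text{no} & \text{no} & 0
\end{array}
\]

\begin{example}[\boldmath Quadratic discount, $V_\infty=1$ but $\low U=0$]\rm\label{exQuad}
Let $\g_k=\frac1{k(k+1)}$, so $\G_k=1/k$ and $h_k=k+1$. Let
$0\le C_n\uparrow\infty$. Each block $n!<i\le(n+1)!$ begins with a possibly
empty run of zeros and continues with ones. The run extends to cycle $i$ with
probability $(1-1/i)^{C_n}$ if it has not yet ended. The blocks are independent.

For $k$ in block $n$ and any history, the rest of block $n$ contributes at most
\[
 k\sum_{i\ge k}\frac{((k-1)/i)^{C_n}}{i(i+1)}
 \le k(k-1)^{C_n}\int_{k-1}^\infty x^{-C_n-2}dx\le\frac2{C_n+1}
\]
to $1-V_k$. The same bound holds for block $n+1$, and all later blocks have
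total weight at most $1/(n+2)$. Thus
$1-V_k\le\frac4{C_n+1}+\frac1{n+2}\to0$ on every history.

For an integer $2\le j\le n+1$, the run reaches cycle $j\cdot n!$ with
probability $j^{-C_n}$, and then $U_{j\cdot n!}\le1/j$. For $C_n=\sqrt{\ln n}$
these probabilities have infinite sum for every $j$. Hence $\low U=0$ a.s. For
$C_n=\ln n$ we get $1-V_k=O(1/\ln\ln k)$ and, with $j=2$, still
$\low U\le\frac12$ a.s.
\end{example}

\begin{example}[Irregular horizon]\rm\label{exIrr}
The series in Definition \ref{defAB} cannot be replaced by a growth bound. Take
powers of two $2\le k_1<k_2<\dots$, and set $h_k=k_j/j$ for $k_j\le k<k_{j+1}$
and $h_k=2$ for $k<k_1$. This horizon is nondecreasing, and
$T(\d,C)\le O(1)+\sum_{j\ge1}\sum_{i\ge0}e^{-Cj2^i}<\infty$. So (B) holds,
although $h_{k_j}/k_j$ can tend to zero arbitrarily slowly as a function of
$k_j$.
\end{example}

\section{Discounted Value and Horizon}\label{secTools}

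Splitting off the first reward gives $h_kV_k=\bar r_k+(h_k-1)\E_kV_{k+1}$.
Equivalently, for any constant $a$,
\begin{equation}\label{eqBell}
 (h_k-1)\,\E_k[V_{k+1}-a]=h_k(V_k-a)+(a-\bar r_k).
\end{equation}
Azuma's inequality \cite{Azu67} and the Borel--Cantelli lemma give
\begin{equation}\label{eqAz}
 \sum_{k\le m}(r_k-\bar r_k)=O(\sqrt{m\ln m})\quad\text{a.s.},
\end{equation}
so it will suffice to control sums of $\bar r_k$. Constants in almost sure
estimates may depend on the sample point.

\begin{lemma}[Horizon properties]\label{lemHor}
Condition (A) implies $h_k=o(k)$. If $h_k=O(k/\ln\ln k)$ then (A) holds, and if
$h_k=o(k/\ln\ln k)$ then (B) holds. If $h_k\ln\ln k/k\to c\in[0,\infty]$, then
(A) is equivalent to $c<\infty$ and (B) to $c=0$.
\end{lemma}

\paradot{Proof}
Suppose $h_k\ge2\eta k$ for some $0<\eta\le1$ and infinitely many $k$. By
\eqref{eqH}, $h_j\ge\eta k$ for $k\le j\le k+\eta k$. If $2k\le2^n<4k$, this
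gives $H_n(\eta/4)\ge\eta2^n/4$. So the terms of $T(\eta/4,C)$ do not tend to
zero, and (A) fails.

The second statement follows from $H_n(\d)\le\max_{k\le2^n}h_k$. For the third,
let $0<C<c/2$. For large $n$ we have
$H_n(\frac12)\ge\min_{2^{n-1}<k\le2^n}h_k\ge C2^n/\ln n$, so
$T(\frac12,C)=\infty$. \qed

Each of our exponential estimates applies the next lemma to a potential $\phi_k$
that is affine in the (truncated) value.

\begin{lemma}[Potential inequality]\label{lemPot}
Let $\phi_k$, $1\le k\le N+1$, be $\F_{k-1}$-measurable with
$0<c_1\le\phi_k\le c_2$. Put $\psi_k=(\phi_k-\E_k\phi_{k+1})/\phi_k$. Then
$|\psi_k|\le c_2/c_1$ and
\[
 \P\Big[\max_{m\le N}\sum_{k\le m}\psi_k\ge z\Big]\le\frac{c_2}{c_1}\,e^{-z}.
\]
\end{lemma}

\paradot{Proof}
The first bound is immediate. The product
$Z_m=\prod_{k\le m}\phi_{k+1}/\E_k\phi_{k+1}$ is a positive martingale with mean
one. Since $-\ln(1-\psi)\ge\psi$,
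\[
 \ln Z_m=\ln\frac{\phi_{m+1}}{\phi_1}-\sum_{k\le m}\ln(1-\psi_k)
 \ge\ln\frac{c_1}{c_2}+\sum_{k\le m}\psi_k .
\]
Now use Ville's inequality $\P[\max_mZ_m\ge y]\le1/y$. \qed

\section{Results that Carry Over}\label{secCarry}

We first show that only the almost sure form of (H2) is in question.

\begin{proposition}[Probabilistic forms of (H1)--(H3)]\label{propCarry}
In every environment:
\begin{itemize}
\item[(i)] If $\inf_kh_k/k>0$ and $U_m\to U_\infty$ a.s., then
$V_k\to U_\infty$ a.s.
\item[(ii)] If $\sup_kh_k/k<\infty$ and $V_k\to V_\infty$ in probability, then
$U_m\to V_\infty$ in probability.
\item[(iii)] $\low V\le\up U$ and $\low U\le\up V$ a.s. In particular
$U_\infty=V_\infty$ a.s.\ on the event that both exist.
\end{itemize}
\end{proposition}

\paradot{Proof}
(i) By (H1) and (H3), applied to each sample path,
$G_k=\sum_{i\ge k}\g_ir_i/\G_k$ tends to $U_\infty$ a.s. If uniformly bounded
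$G_k$ converge a.s.\ to $G$, then $\E_kG_k\to\E[G|\F_\infty]$ a.s.\
\cite[Thm.~2]{BD62}. Here $G=U_\infty$ is $\F_\infty$-measurable.

(ii) Put $Y_j=V_j-V_\infty$ and $\eta_i=\sup_{j>i}\E|Y_j|$, so $\eta_i\to0$. We
have $\E_j[r_j-V_j]=(h_j-1)\E_j[Y_j-Y_{j+1}]$. By \eqref{eqH},
$|h_j-h_{j-1}|\le h_j-h_{j-1}+2$. Hence the coefficients of the $Y_j$ in
$\sum_{j=i+1}^m(h_j-1)(Y_j-Y_{j+1})$ have absolute sum at most $2(h_m+m)$.
Expanding the square and conditioning on $\F_i$ gives
\begin{align*}
 \E\Big(\frac1m\sum_{i\le m}(r_i-V_i)\Big)^2
 &\le\frac1m+\frac2{m^2}\sum_{i<m}\E\Big|\E_{i+1}\sum_{j=i+1}^m(r_j-V_j)\Big|\\
 &\le\frac1m+\frac{4(h_m+m)}{m^2}\sum_{i<m}\eta_i\;\to\;0 .
\end{align*}
Also $\frac1m\sum_{i\le m}V_i\to V_\infty$ in mean.

(iii) First let the rewards be deterministic. We use the rising sun argument of
F.~Riesz. If $\beta>\up U$, then $D_m=\sum_{k\le m}(r_k-\beta)\to-\infty$. So
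infinitely many $k$ satisfy $D_j\le D_{k-1}$ for all $j\ge k$. For these $k$,
\[
 \G_k(V_k-\beta)=\sum_{j\ge k}(\g_j-\g_{j+1})(D_j-D_{k-1})\le0 .
\]
Hence $\low V\le\up U$. In general, fix $\mathcal E\in\F_n$ and apply this to
the sequence $\E[r_k1_{\mathcal E}]$, whose value at $k>n$ is
$\E[V_k1_{\mathcal E}]$. Fatou's lemma on both sides gives
$\E[\low V1_{\mathcal E}]\le\E[\up U1_{\mathcal E}]$. Thus
$\E[\up U-\low V|\F_n]\ge0$, and $n\to\infty$ gives $\low V\le\up U$ a.s. For
the other inequality replace $r_k$ by $1-r_k$. \qed

\section{Discounted Implies Average Value Almost Surely}\label{secMain}

\begin{theorem}[\boldmath Exact condition for $V_\infty\Rightarrow U_\infty$]\label{thMain}
Let $\g$ be any monotone discount.
\begin{itemize}
\item[(i)] If (A) holds, then in every environment $U_m\to V_\infty$ a.s.\ on
the event that $V_\infty$ exists.
\item[(ii)] If (A) fails, there is a binary environment in which $V_k\to1$
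uniformly, but $\low U<\up U=1$ a.s.
\item[(iii)] The inequalities $\low V\le\low U\le\up U\le\up V$ hold a.s.\ in
every environment if and only if (B) holds.
\end{itemize}
\end{theorem}

The idea is as follows. Suppose the value stays in a band of width $w$. A run of
unusually poor rewards is compatible with this if it is expected to end within
about $wh_k$ cycles. The run then persists through a set $S$ of cycles with
probability about $\exp(-\frac1w\sum_{k\in S}1/h_k)$. To change $U_{2^n}$
noticeably, $S$ must contain a fraction $\d$ of all cycles, and the cheapest
choice is the cycles with the longest horizon. The series $T(\d,C)$ decides
whether this happens infinitely often. The next lemma shows that no environment
can do substantially more harm.

\begin{lemma}[Value in a band]\label{lemBand}
Let $0<\d\le\frac12$, $0\le a<b\le1$, $w=b-a$ and $T(\d,\d^2/w)<\infty$. Then
$a-8\d\le\low U\le\up U\le b+8\d$ a.s.\ on the event $\mathcal E$ that
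$V_k\in[a,b]$ for all large $k$.
\end{lemma}

\paradot{Proof}
By the symmetry $r_k\mapsto1-r_k$ it suffices to prove the lower bound. Put
\[
 Y_k=\min\{(V_k-a)^+,w\},\qquad d_k=a-\bar r_k,\qquad
 p_k=\P[V_{k+1}>b\,|\,\F_{k-1}].
\]
On $\mathcal E$ only finitely many of the events $\{V_{k+1}>b\}\in\F_k$ occur.
By L\'evy's conditional Borel--Cantelli lemma, $\sum_kp_k<\infty$ a.s.\ on
$\mathcal E$. Since $Y_{k+1}\ge V_{k+1}-a-1_{\{V_{k+1}>b\}}$, equation
\eqref{eqBell} gives
\begin{equation}\label{eqTrunc}
 (h_k-1)\E_kY_{k+1}\ge h_kY_k+d_k-h_kp_k\qquad\text{whenever }V_k\in[a,b].
\end{equation}

Fix $n$, and let $N=2^n$ and $H=H_n(\d)$. Convergence of the series implies
$H=o(N)$. We cap the horizon at $H$ and define
\[
 g_k=\min\{h_k,H\},\qquad\omega_k=\frac{g_k}{h_k},\qquad
 \theta=\frac\d{wH},\qquad\phi_k=1-\theta g_kY_k\in[1-\d,1].
\]
The number $\omega_k(h_k-1)$ is at most $H$, and by \eqref{eqH} at most
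$h_{k+1}$. Hence it is at most $g_{k+1}$. Multiplying \eqref{eqTrunc} by
$\omega_k$ therefore gives
$\E_k[g_{k+1}Y_{k+1}]\ge g_kY_k+\omega_kd_k-Hp_k$. As $|d_k|\le1$ and
$1\le1/\phi_k\le1+2\d\le2$, we obtain
\begin{equation}\label{eqPsi}
 \psi_k\ge\theta\,(\omega_kd_k-2\d-2Hp_k)\qquad\text{whenever }V_k\in[a,b].
\end{equation}

Apply Lemma \ref{lemPot} with $z=\theta\d N=\d^2N/(wH)$. The resulting
probabilities are summable in $n$ by assumption. So a.s., for all large $n$, we
have $\sum_{k\le m}\psi_k<\theta\d N$ for all $m\le N$. On $\mathcal E$ choose
$K$ with $V_k\in[a,b]$ for $k>K$. Then \eqref{eqPsi} and $|\psi_k|\le2$ give
\[
 \sum_{k\le m}\omega_kd_k\le3\d N+K+\frac{2K}\theta+2H\sum_kp_k=3\d N+o(N)
 \qquad(m\le N).
\]
Fewer than $\d N$ indices $k\le N$ have $\omega_k\ne1$. So
$\sum_{k\le m}d_k\le4\d N+o(N)$, which is at most $8\d m+o(m)$ for
$N/2<m\le N$. By \eqref{eqAz}, $\low U\ge a-8\d$. \qed

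The following construction gives the converse here and in Section \ref{secGuar}.
For a finite set $S$ of cycles write $L(S)=\sum_{k\in S}1/h_k$. For $a=1$ read
$a/(1-a)$ as $\infty$.

\begin{proposition}[High value with low average]\label{propLow}
Let $a,\d\in(0,1]$. Assume that for all $0<\d'<\d$ and $0<C<a/(1-a)$ there are
positive integers $m_n$ and sets $S_n\subseteq\{1,\dots,m_n\}$ with
\[
 m_{n+1}\ge2m_n,\qquad|S_n|\ge\d'm_n,\qquad\sum_ne^{-CL(S_n)}=\infty .
\]
Then there are a binary environment and constants $w_k\to1-a$ such that a.s.\
$V_k\ge1-w_k$ for all $k$, and $\low U\le a(1-\d)$.
\end{proposition}

The environment makes independent trials. Each trial withholds the reward on a
set $S$, and is abandoned just fast enough to keep the value near or above $a$.

\paradot{Proof}
{\em Choice of the trials.} Take strictly increasing positive sequences
$a_j\to a$ and $\d_j\to\d$. Choose $\eta_j\in(0,1)$ so small that
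\[
 C_j:=\frac{a_j}{(1-a_j)(1-\eta_j)}<\frac a{1-a}.
\]
Fix $j$ and take the sequence $(m_n,S_n)$ belonging to $(\d_j,C_j)$. Let $J_n$
be the integer interval $(2^{-j}m_n,m_n]$, and replace $S_n$ by $S_n\cap J_n$.
The series still diverges, $|S_n|\ge(\d_j-2^{-j})m_n$, and $J_n$ ends before
$J_{n+j}$ begins.

Call an interval $J'$ {\em $\eta$-later} than $J$ if
$\G_{\min J'}\le\eta\,\G_{\max J}$. There is a subsequence on which the series
diverges and each interval is $\eta_j$-later than its predecessor:
\begin{itemize}
\item If $L(S_n)$ is bounded along some subsequence, thin that subsequence,
using $\G_k\to0$.
\item Otherwise $L(S_n)\to\infty$. Choose a residue class modulo $2j$ on which
the series diverges. The interval $J_{n+j}$ lies between $J_n$ and $J_{n+2j}$.
So \eqref{eqH} gives
$\G_{\min J_{n+2j}}/\G_{\max J_n}\le e^{-L(S_{n+j})}\le\eta_j$ for large $n$.
\end{itemize}
From this subsequence select finitely many pairs $(J,S)$ with
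$\sum e^{-C_jL(S)}\ge1$, and call them the trials of stage $j$. We do this for
$j=1,2,\dots$ in turn, each time starting so late that every trial of stage $j$
is followed by an $\eta_j$-later trial.

{\em The rewards.} A trial $(J,S)$ of stage $j$ is active on entering cycle
$\min J$, and ends after cycle $\max J$ at the latest. Suppose it is active on
entering $k\in J$. If $k\notin S$, then $r_k=a_j$ and the trial continues. If
$k\in S$, an independent coin is tossed. With probability $q_k=e^{-C_j/h_k}$ we
have $r_k=0$ and the trial continues. Otherwise $r_k=1$ and the trial is
abandoned. When no trial is active, $r_k=1$.

{\em The value.} Let $w_k=1-a_j$, where $j$ is the stage of the first trial with
$\max J\ge k$. Then $w_k$ is nonincreasing and tends to $1-a$. Let $k'>k$ be the
next cycle at which a trial starts. Define the $\F_{k-1}$-measurable variable
\[
 W_k=\begin{cases}w_k&\text{if a trial is active on entering }k,\\
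 w_{k'}\G_{k'}/\G_k&\text{otherwise.}\end{cases}
\]
Clearly $W_k\le w_k$. We claim that
\begin{equation}\label{eqSuper}
 \E_k[\g_k(1-r_k)+\G_{k+1}W_{k+1}]\le\G_kW_k .
\end{equation}
If no trial is active, both sides equal $w_{k'}\G_{k'}$. If a trial is active
and $k\notin S$, use $1-r_k=w_k$ and $W_{k+1}\le w_k$. If a trial is active and
$k\in S$, the left side divided by $\G_k$ is at most
\[
 q_k\Big(w_k+\frac{a_j}{h_k}\Big)+(1-q_k)\eta_jw_k
 =w_k+(1-\eta_j)w_kq_k\Big(\frac{C_j}{h_k}-(e^{C_j/h_k}-1)\Big)\le w_k .
\]
This proves \eqref{eqSuper}. Iterating it gives $1-V_k\le W_k\le w_k$.

{\em The average.} A trial of stage $j$ is completed with probability
$e^{-C_jL(S)}$, independently of the others. These probabilities have infinite
sum, and each stage is finite. So a.s.\ trials of arbitrarily high stage are
completed. At the end $m$ of such a trial,
$U_m\le2^{-j}+a_j(1-\d_j+2^{-j})$, and this bound tends to $a(1-\d)$.

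{\em Binary rewards.} Replace each $r_k$ by a conditionally independent
Bernoulli variable with mean $r_k$. This leaves $V_k$ unchanged and, by Azuma's
inequality, also $\low U$. Then pass to the filtration generated by the new
rewards. The bound $V_k\ge1-w_k$ survives by the tower property. \qed

\paradot{Proof of Theorem \ref{thMain}}
(i) Given $\d\le\frac12$, choose $C$ with $T(\d,C)<\infty$. Take finitely many
closed subintervals of $[0,1]$, of length at most $\min\{\d,\d^2/C\}$, whose
interiors relative to $[0,1]$ cover $[0,1]$. If $V_k$ converges, it eventually
stays in one of them. Lemma \ref{lemBand} gives
$\limsup_m|U_m-V_\infty|\le9\d$ a.s.\ on this event. Let $\d\to0$ along a
sequence.

(ii) Choose $\d$ with $T(\d,C)=\infty$ for all $C$. Let $m_n=2^n$, and let $S_n$
consist of $\lceil\d2^n\rceil$ cycles $k\le2^n$ with the largest horizons. Then
$L(S_n)\le2^n/H_n(\d)$. Proposition \ref{propLow} with $a=1$ gives $V_k\to1$
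uniformly and $\low U\le1-\d$. Proposition \ref{propCarry}(iii) gives $\up U=1$.

(iii) If (B) holds, apply Lemma \ref{lemBand} to all rational $a,b,\d$. If
$T(\d,C)=\infty$ for some $\d$ and $C$, use the sets from (ii) in Proposition
\ref{propLow} with $a=C/(1+C)$. This gives $\low U\le a(1-\d)<a\le\low V$. \qed

\begin{corollary}[\boldmath No discount gives $U_\infty\Leftrightarrow V_\infty$]\label{corNone}
For every monotone discount there is an environment in which one of the
sequences $U_m$ and $V_k$ converges a.s.\ and the other diverges a.s.
\end{corollary}

\paradot{Proof}
If (A) fails, use Theorem \ref{thMain}(ii). If (A) holds, then $h_k=o(k)$ by
Lemma \ref{lemHor}, and (H1) supplies a deterministic example. \qed

We now separate policy and environment again, with finite sets of actions and
percepts. Let $V_k^*$ be the supremum of the value over all policies, given the
history before cycle $k$. A policy is {\em strongly asymptotically optimal} if
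$V_k^*-V_k\to0$ a.s. Some assumption is needed to exclude traps. Call the
environment {\em uniformly recoverable} if the largest difference of $V_k^*$
between two histories of length $k-1$ tends to zero. The realized regret is
\[
 \mathrm{Reg}_m=\sup_{\pi'}\E^{\pi'}\sum_{k\le m}r_k-\sum_{k\le m}r_k .
\]

\begin{corollary}[Almost sure regret]\label{corRegret}
Condition (A) holds if and only if every strongly asymptotically optimal policy
in every uniformly recoverable environment has $\mathrm{Reg}_m=o(m)$ a.s.
\end{corollary}

\paradot{Proof}
Assume (A). The hypotheses and bounded convergence give $V_k-\E V_k\to0$ a.s. So
the value of the rewards $\frac12(1+r_k-\E r_k)$ tends to $\frac12$, and Theorem
\ref{thMain}(i) gives $U_m-\E U_m\to0$ a.s.

It remains to bound the expected regret, which we do as in \cite{LLOH16}. Let
$0<\eps<1$, let $x_k=\E^{\pi'}r_k-\E r_k-\eps$, and put
$y_k=\sum_{i\ge k}\g_ix_i/\G_k$. By the hypotheses there is a $K$, independent
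of $\pi'$, with $-2\le y_k\le0$ for $k\ge K$. Summing
$x_k=h_ky_k-(h_k-1)y_{k+1}$ and using \eqref{eqH} gives
$\sum_{k=K}^mx_k\le2h_m$. Hence $0\le\E\,\mathrm{Reg}_m\le K+\eps m+2h_m$, and
$h_m=o(m)$.

If (A) fails, take the two-armed bandit with sure rewards 0 and 1. Here
$V_k^*=1$, and the process of Theorem \ref{thMain}(ii) is a randomized policy.
\qed

\section{Guaranteed Average Value}\label{secGuar}

Suppose we know only that $\low V\ge a$. For deterministic rewards and
$h_k=o(k)$, summing \eqref{eqBell} shows that $\low U\ge a$. For random rewards
part of this guarantee can be lost. We compute the loss exactly when the horizon
is nondecreasing.

\begin{definition}[Guarantee function]
Let $\Lambda(x)=\int_0^xdy/h_{\lceil y\rceil}$ be the number of horizons elapsed
by time $x$. Call $t\in(0,1)$ {\em admissible} for $a\in(0,1]$ if
\begin{equation}\label{eqInt}
 \int_1^\infty e^{-C[\Lambda(x)-\Lambda(tx)]}\,\frac{dx}x<\infty
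 \qquad\text{for some }0<C<\frac a{1-a}.
\end{equation}
Put $F(a)=a\cdot\sup\{t:t\text{ is admissible for }a\}$, with
$\sup\emptyset=0$ and $F(0)=0$.
\end{definition}

The function $F$ is nondecreasing.

\begin{theorem}[\boldmath Exact guarantee, $\low U\ge F(\low V)$]\label{thGuar}
Let $h_k$ be nondecreasing. Then $\low U\ge F(\low V)$ a.s.\ in every
environment. For every $a\in(0,1]$ there is a binary environment with
$\low V\ge a$ and $\low U=F(a)$ a.s. If $h_k\ln\ln k/k\to c$, then
\[
 F(a)=a\,e^{-c(1-a)/a}\quad\text{for }c<\infty,\qquad
 F\equiv0\quad\text{for }c=\infty .
\]
\end{theorem}

The worst case occurs when the environment occasionally pays about $a$ per cycle
up to time $tm$ and then nothing up to time $m$. To match it we cap the horizon
at its value at time $tm$. Monotonicity of $h_k$ removes the error term $2\d$ in
\eqref{eqPsi}.

\paradot{Proof}
{\em The guarantee.} If $t$ is admissible for $v$, it is admissible for all
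$a<v$ close to $v$, and so is every smaller $t$. By countability it suffices to
fix $a\in(0,1)$ and $t,C$ as in \eqref{eqInt}, and to show $\low U\ge at$ a.s.\
on the event $\mathcal E$ that $V_k\ge a$ for all large $k$.

Fix $q>1$. For $f\ge0$ we have
$\int_1^\infty f(x)\frac{dx}x=\int_1^q\sum_{n\ge0}f(yq^n)\frac{dy}y$. So there
is a sequence $x_n=yq^n$ such that $L_n=\Lambda(x_n)-\Lambda(tx_n)$ satisfies
$\sum_ne^{-CL_n}<\infty$. Fix $n$ and put $N=\lceil x_n\rceil$,
$M=\lceil tx_n\rceil$ and $H=h_M$. Then
\begin{equation}\label{eqL}
 L_n\le1+\sum_{M<k\le N}\frac1{h_k}\qquad\text{and}\qquad L_n\le\frac NH .
\end{equation}
Since $L_n\to\infty$, we have $H=o(N)$. Let $w=1-a$, $\beta=Cw/a<1$,
$Y_k=(V_k-a)^+$, $d_k=a-\bar r_k\in[-w,a]$, and
\[
 g_k=\min\{h_k,H\}-1,\qquad\omega_k=\frac{g_k}{h_k-1},\qquad
 \theta=\frac\beta{w(H-1)},\qquad\phi_k=1-\theta g_kY_k .
\]
Then $\phi_k\in[1-\beta,1]$ and $\omega_k\in(0,1]$, with $\omega_k=1$ for
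$k\le M$. Suppose $V_k\ge a$. By \eqref{eqBell} and $g_{k+1}\ge g_k$,
\[
 \E_k[g_{k+1}Y_{k+1}]\ge g_kY_k+\omega_k(Y_k+d_k).
\]
Moreover $Y_k+d_k-d_k\phi_k=Y_k(1+\theta g_kd_k)\ge Y_k(1-\beta)\ge0$. Together
these give $\psi_k\ge\theta\omega_kd_k$.

Apply Lemma \ref{lemPot} with
\[
 z=\theta a\sum_{M<k\le N}\omega_k=C\sum_{M<k\le N}\frac1{h_k-1}\ge C(L_n-1),
\]
where we used \eqref{eqL}. The probabilities are summable in $n$. On
$\mathcal E$, the finitely many $k$ with $V_k<a$ cause an error
$O(1+1/\theta)=o(N)$. So a.s.\ on $\mathcal E$, for large $n$,
\[
 \sum_{k\le N}\omega_kd_k\le a\sum_{M<k\le N}\omega_k+o(N).
\]
Adding $\sum_{k\le N}(1-\omega_k)d_k\le a\sum_{M<k\le N}(1-\omega_k)$ yields
$\sum_{k\le N}d_k\le a(N-M)+o(N)$. By \eqref{eqAz}, $U_N\ge at-o(1)$. Rewards
are nonnegative and the ratio of consecutive $N$ tends to $q$, so
$\low U\ge at/q$. Let $q\downarrow1$ along a sequence.

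{\em Sharpness.} If $F(a)=a$, use independent Bernoulli rewards with mean $a$.
Otherwise put $\d=1-F(a)/a$, and let $0<\d'<\d$ and $0<C<a/(1-a)$. Choose $t$
with $1-\d<t<1-\d'$. Then the integral in \eqref{eqInt} diverges. Let $x_n$
minimize $\Lambda(x)-\Lambda(tx)$ on $[2^n,2^{n+1}]$. The series
$\sum_ne^{-C[\Lambda(x_n)-\Lambda(tx_n)]}$ diverges over the even or over the
odd $n$, and we keep only those. Put
\[
 m_n=\lfloor x_n\rfloor,\qquad S_n=\{k:\lceil tx_n\rceil<k\le m_n\}.
\]
Consecutive $m_n$ at least double, $L(S_n)\le\Lambda(x_n)-\Lambda(tx_n)$, and
$|S_n|\ge\d'm_n$ for large $n$. Proposition \ref{propLow} gives $\low V\ge a$
and $\low U\le a(1-\d)=F(a)$. The first part gives equality.

{\em The formula.} If $h_k\ln\ln k/k\to c$, then
$[\Lambda(x)-\Lambda(tx)]/\ln\ln x\to\frac1c\ln\frac1t$. So the integral in
\eqref{eqInt} converges if $C\ln\frac1t>c$ and diverges if $C\ln\frac1t<c$. \qed

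\section{Convergence Rate for Quadratic Discount}\label{secRate}

Quadratic discount violates (A), so convergence of $U_m$ needs a rate for $V_k$.
The second part of Example \ref{exQuad}, with rewards multiplied by $\alpha$,
shows that $|V_k-\alpha|=O(1/\ln\ln k)$ is not enough. The next theorem treats
the faster rates. It covers for instance $\eps_k=k^{-\rho}$ with $0<\rho<1$, and
$\eps_k=1/\ln k$ with $\rho=0$.

\begin{theorem}[Sharp rate]\label{thRate}
Let $\g_k=\frac1{k(k+1)}$ and $0<\alpha<1$. Let $\eps_k>0$ be nonincreasing with
$k(1-\eps_{k+1}/\eps_k)\to\rho\in[0,1)$ and $\eps_k\ln\ln k\to0$. Assume
$|V_k-\alpha|\le\eps_k$ a.s.\ for all $k\ge k_0$, where $k_0$ is a constant.
Then
\[
 \limsup_{m\to\infty}\frac{|U_m-\alpha|}{\sqrt{\eps_m\ln\ln m}}
 \le\sqrt{\frac{8\alpha(1-\alpha)}{2-\rho}}\qquad\text{a.s.}
\]
For every such $\alpha$ and $(\eps_k)$, some time-inhomogeneous two-state Markov
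chain satisfies the assumption and attains equality a.s.
\end{theorem}

For deterministic rewards, summing \eqref{eqBell} gives
$|U_m-\alpha|=O(\eps_m)$. Randomness therefore halves the exponent of a
polynomial rate.

\paradot{Proof}
Put $\sigma=2\alpha(1-\alpha)$, $s_k=(k+1)\eps_k$, $Q_m=\sum_{k\le m}s_k$ and
$R_m=\sqrt{Q_m\ln\ln m}$. The sequence $\eps_k$ varies regularly with index
$-\rho$, and $s_k=k^{1-\rho+o(1)}$ is eventually increasing. Karamata's theorem
\cite{BGT87} gives
\[
 \sum_{k\le m}\eps_k\sim\frac{m\eps_m}{1-\rho},\qquad
 Q_m\sim\frac{m^2\eps_m}{2-\rho}.
\]
Thus $m\eps_m$ and $\sqrt{m\ln m}$ are $o(R_m)$, and $R_m=o(m)$. Let
$d_k=\alpha-\bar r_k$ and $D_m=\sum_{k\le m}d_k$. By \eqref{eqAz}, the claimed
bound is equivalent to $\limsup_m|D_m|/R_m\le2\sqrt\sigma$.

{\em Upper bound.} Let $Y_k=V_k-\alpha$ for $k\ge k_0$ and $Y_k=0$ before. For
$k\ge k_0$, equation \eqref{eqBell} reads
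\begin{equation}\label{eqQuad}
 k\,\E_kY_{k+1}=(k+1)Y_k+d_k .
\end{equation}
Hence $\E_k[(k+2)Y_{k+1}]\ge(k+1)Y_k+d_k-2\eps_k$. Fix $q>1$, and for large $n$
put
\[
 N=\lceil q^n\rceil,\qquad\theta=\sqrt{\frac{\ln\ln N}{\sigma Q_N}},\qquad
 \phi_k=1-\theta(k+1)Y_k .
\]
We have $\max_{k\le N+1}\theta s_k=O(\sqrt{\eps_N\ln\ln N})\to0$. So for large
$n$, $\phi_k\in[\frac12,\frac32]$ and $|1/\phi_k-1|\le q\theta s_k$. It follows
that
\[
 \psi_k\ge\theta\,(d_k-q\theta s_k|d_k|-4\eps_k)\qquad(k_0\le k\le N).
\]
Lemma \ref{lemPot} with $z=q\ln\ln N$ gives probabilities $O(n^{-q})$. So a.s.,
for large $n$,
\begin{equation}\label{eqD}
 \max_{m\le N}D_m\le\frac{q\ln\ln N}\theta+q\theta\sum_{k\le N}s_k|d_k|+o(R_N).
\end{equation}
The same holds for $-D_m$ by symmetry. Since $|d_k|\le1$, the right side is
$O(R_N)$, so $D_m=o(m)$. Summation by parts then gives
$\sum_{k\le N}s_kd_k=o(Ns_N)=o(Q_N)$. On $[\alpha-1,\alpha]$ we have
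$|d|\le\sigma+(2\alpha-1)d$, with equality at both endpoints. Therefore
\begin{equation}\label{eqAbs}
 \sum_{k\le N}s_k|d_k|\le(\sigma+o(1))\,Q_N\quad\text{a.s.}
\end{equation}
This holds along all integers $N$, with equality if all $\bar r_k\in\{0,1\}$.
Inserting it in \eqref{eqD} gives
$\max_{m\le N}|D_m|\le(2q\sqrt\sigma+o(1))R_N$. The ratio of consecutive $R_N$
tends to $q^{1-\rho/2}$. Let $q\downarrow1$ along a sequence.

{\em Equality.} Let $\xi_k\in\{-1,1\}$ be a Markov chain, let
$\F_{k-1}=\sigma(\xi_1,\dots,\xi_k)$, and let $r_k=\bar r_k=\frac12(1+\xi_k)$.
For large $k$ the chain changes state between $k$ and $k+1$ with probability
\[
 p_k=\frac{|r_k-\alpha|-e_k}{2k\eps_{k+1}},\qquad
 e_k=(k+1)\eps_k-k\eps_{k+1}=O(\eps_k).
\]
In both states $p_k$ is eventually positive and tends to zero. Since
$\E_k\xi_{k+1}=(1-2p_k)\xi_k$, the sequence $Y_k=\eps_k\xi_k$ satisfies
\eqref{eqQuad}. Iterating \eqref{eqBell} and using $\G_k\to0$ shows that its
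only bounded solution is the value. So $V_k=\alpha+\eps_k\xi_k$ for large $k$.

Consider the martingale differences $\Delta_k=k(Y_{k+1}-\E_kY_{k+1})$. By
\eqref{eqQuad}, $r_k-\alpha=(k+1)Y_k-kY_{k+1}+\Delta_k$ for large $k$. Hence
\[
 -D_m=\sum_{k\le m}\Delta_k+O(m\eps_m).
\]
The conditional variances are
$\E_k\Delta_k^2=4k^2\eps_{k+1}^2p_k(1-p_k)\sim2s_k|d_k|$. By the equality case
of \eqref{eqAbs}, $v_m=\sum_{k\le m}\E_k\Delta_k^2\sim2\sigma Q_m$ a.s.

Stout's law of the iterated logarithm \cite{Sto70} states the following. If
$v_m\to\infty$ a.s.\ and $|\Delta_m|\le K_m\sqrt{v_m/\ln\ln v_m}$ with
$\F_{m-1}$-measurable $K_m\to0$ a.s., then
$\limsup_m\sum_{k\le m}\Delta_k/\sqrt{2v_m\ln\ln v_m}=1$ a.s. It applies here,
because $|\Delta_m|\le2m\eps_m$ and $\eps_m\ln\ln m\to0$. As
$\ln\ln v_m\sim\ln\ln m$, we obtain $\limsup_m(-D_m)/R_m=2\sqrt\sigma$. \qed

\section{Discussion}\label{secDisc}

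For deterministic rewards, the two implications between average and discounted
value meet at linear horizon. For almost sure convergence they do not meet. One
still needs a horizon of at least order $k$. The other needs condition (A),
which for regular horizons means at most order $k/\ln\ln k$. Strictly between
these scales neither holds.

This bears on the choice of discount. If a guarantee on the value is to carry
over to the rewards on almost every run, power discounts are too farsighted, and
so are some discounts with horizon $o(k)$. A small change suffices. The discount
with $\G_k=k^{-\ln\ln k}$ satisfies (A). It also satisfies $\g_{k+1}/\g_k\to1$,
the condition used in \cite{Hut02} for self-optimizing policies in ergodic MDPs.

Two questions remain open. Theorem \ref{thMain} covers all monotone discounts,
but we have determined the guarantee function only for nondecreasing horizons.
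Also, our counterexamples are worst cases. They do not decide whether a
particular learning agent, such as the Bayes-optimal agent with quadratic
discount, suffers the loss they exhibit.

\end{document}
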